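# Splitting the Loss between Domains: Near-Optimal Bounds for Semi-supervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised domain adaptation (Semi-DA), a learner has many labeled source examples and few labeled target examples. The bound of Li et al. (2021) charges it for the whole shift between the domains and for the whole complexity of the hypothesis class on the target sample. Later bounds for general classes essentially charge the smaller of the two. We show that neither has to be paid in full. First, for classification and regression, we give a bound in which target labels pay for complexity only at coarse scales, and the shift enters only at fine scales. It is achieved without knowledge of the shift and can be polynomially smaller than what either sample allows alone. Second, for $L_p$ conditional shift, we prove that the bound is minimax optimal up to one logarithm for every class and every feature distribution. Finally, we determine the minimax rate, again up to one logarithm, under every symmetric convex assumption on the conditional shift.

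## 1. Introduction

A predictor trained on one distribution is often used on another. Aligning the feature distributions does not guarantee that it will work there, because the optimal predictors of the two domains may differ [1]. A few labeled target examples are often available to correct for this.

Li et al. [2] bounded the target error in this setting by a weighted average of the two empirical errors, plus marginal shift, conditional shift, noise, and a remainder of order $\sqrt{d\log(m/d)/m}$. Here $m$ is the number of target labels and $d$ is the VC or pseudo-dimension. That remainder already covers learning from the target alone. Tuning the weight replaces the sum of shift and remainder by their minimum [3], which amounts to using the better of the two samples. This leaves a basic question: *can target labels reduce the cost of the shift when they are too few to learn the class?*

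They can. A single weight divides every loss function between the domains in the same proportion, but different parts of a loss are best estimated from different data. There are few coarse distinctions between hypotheses, so a small target sample can resolve them. There are many fine distinctions, but each involves little probability mass and is little affected by a diffuse shift.

Our contributions are as follows.

- We prove an adaptive finite-sample bound for arbitrary domains, in classification and regression (Theorem 4.1). It replaces the shift terms of [2] by a local modulus and has no noise term.
- We prove a matching lower bound under $L_p$ conditional shift, for every class and against all learners (Theorem 4.2). For monotone classifiers in four dimensions, there is a regime in which either sample alone gives $m^{-1/4}$ and both together give $m^{-3/8}$.
- For every class and every symmetric convex set of conditional shifts, we show that the best way of splitting the loss is minimax optimal up to $O(\log m)$ (Theorem 4.3). This factor does not depend on the size or dimension of the class.

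## 2. Related Work

### 2.1 Domain Adaptation

Ben-David et al. [3] analyze weighted empirical errors. Awasthi et al. [4] allow one weight per example and use the labeled discrepancy of [5]. Zhang et al. [6] localize the discrepancy to hypotheses of small source error, whereas we localize it to pairs of nearby hypotheses. Stavropoulos [7] sharpens the unsupervised bound through multiaccuracy.

The closest general theory is that of Hanneke and Kpotufe [8]. They show that the traditional measures of relatedness yield only the better of a source rate and a target rate. Their strong modulus goes further when target data rule out source-optimal hypotheses. Our gain has a different origin, and Section 6 compares the two. Gains from combining samples are also known in particular nonparametric regression models [9].

### 2.2 Estimation of Linear Functionals

For one linear functional on a convex model, affine estimators are nearly minimax [10, 11]. Polyhedral estimators extend this to certain structured sets and norms [12]. Theorem 4.3 is a result of this type for an arbitrary family of functionals under the supremum loss, and we do not know of an earlier one.

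Correcting a cheap, biased estimate with a small unbiased sample is the idea behind multilevel Monte Carlo [13] and prediction-powered inference [14]. We also use Dudley's chaining [15], Lepski's method in its interval-intersection form [16], the lower-bound construction of Massart and Nédélec [17], and the information bound on selection bias of Russo and Zou [18].

## 3. Preliminaries

### 3.1 Domains and Errors

As in [2], the feature map is fixed. The domains $\mathcal D_S,\mathcal D_T$ are distributions of $(Z,Y)\in\mathcal Z\times[0,1]$. The class $\mathcal H$ consists of functions $\mathcal Z\to[0,1]$ and is countable, to avoid questions of measurability. The loss is $\ell_h(z,y)=|h(z)-y|$, with means $\varepsilon_S(h)$ and $\varepsilon_T(h)$. In classification, $h$ and $Y$ are binary and $f_S,f_T$ are the conditional means of $Y$. In regression they are the conditional medians. Write
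$$\Delta(h)=\varepsilon_T(h)-\varepsilon_S(h),\qquad \bar\Delta=\sup_h|\Delta(h)|,\qquad \rho(h,h')=\mathbb E_T|h-h'|.$$

Let $N(t)$ be the least number of closed $\rho$-balls of radius $t$, centered in $\mathcal H$, that cover $\mathcal H$. We assume that it is finite for $t>0$. The Rademacher complexity is
$$\mathfrak R_n(\mathcal F,\nu)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i\le n}\sigma_if(w_i)\Big|,$$
with i.i.d. points $w_i\sim\nu$ and fair signs $\sigma_i$. It is nonincreasing in $n$. The letters $c,C$ denote positive universal constants.

### 3.2 Semi-supervised Domain Adaptation

The learner has three independent samples: $n$ labeled source points $S$, $k$ unlabeled target points $T$, and $m$ labeled target points $\tilde T$, with $n,k\ge m\ge1$. Let $n_S=\mathbb E_S|Y-f_S|$ and $n_T=\mathbb E_T|Y-f_T|$, and put
$$B=\sup_{h,h'}\big|\mathbb E_S|h-h'|-\mathbb E_T|h-h'|\big|+\min\{\mathbb E_S|f_S-f_T|,\mathbb E_T|f_S-f_T|\}+n_S+n_T.$$
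In classification, the first term is $d_{\mathcal H\Delta\mathcal H}$.

**Theorem 3.1** ([2, Theorems 4.1 and 4.2]). *Let $\mathcal H$ have VC or pseudo-dimension $d$, and let $f_S,f_T\in\mathcal H$. With probability at least $1-\delta$, for all $h\in\mathcal H$,*
$$\varepsilon_T(h)\le\frac{m\,\widehat\varepsilon_{\tilde T}(h)+n\,\widehat\varepsilon_S(h)}{n+m}+\frac{n}{n+m}B+O\Bigg(\sqrt{\frac{d\log(m/d)+\log(1/\delta)}{m}}\Bigg).$$

We have written the divergence at the population level and used $n\ge m$. The proof rests on the triangle-inequality bound $\bar\Delta\le B$.

The condition $f_S,f_T\in\mathcal H$ is not stated in [2], but some such condition is needed. Take $\mathcal H=\{0,1\}$ and $Y=Z\in\{0,1\}$, with $\Pr_S(Z=1)=1/4$ and $\Pr_T(Z=1)=3/4$. Then $B=0$ while $\Delta(0)=1/2$. Our theorems do not need the condition.

## 4. Generalization Bounds for Semi-supervised Domain Adaptation

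We first define the part of the shift that remains at a given resolution.

**Definition 4.1.** The *local shift* at scale $t$ is
$$\omega(t)=\sup\{|\Delta(h)-\Delta(h')|:\rho(h,h')\le t\}.$$

**Theorem 4.1** (Classification and regression bound). *Let $0<\delta\le1/2$. The estimator $\widehat\varepsilon$ of Section 5.2 uses only $\mathcal H$, $\delta$ and the samples. For any two domains, with probability at least $1-\delta$, for all $h\in\mathcal H$,*
$$|\varepsilon_T(h)-\widehat\varepsilon(h)|\le C\min\Big\{\bar\Delta,\ \inf_{0<t\le1}\big[\min\{\omega(t),t\}+\mathcal C_m(t)\big]\Big\}+C\eta, \tag{1}$$
*where*
$$\mathcal C_m(t)=\frac1{\sqrt m}\int_{t/16}^1\sqrt{\frac{\log N(x)}x}\,dx+\sqrt{\frac{\log(1/\delta)}m},$$
$$\eta=\mathfrak R_n(\mathcal H,\mathcal D_S)+\mathfrak R_k(\mathcal H,\mathcal D_T)+\sqrt{\frac{\log(1/\delta)}{\min\{n,k\}}}.$$

A minimizer of $\widehat\varepsilon$ therefore has excess target error at most twice the right side of (1). The next proposition relates $\omega$ to marginal and conditional shift.

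**Proposition 4.1.** *In classification, for $1\le p\le\infty$,*
$$\omega(t)\le 2t^{1-1/p}\|f_S-f_T\|_{L_p(\mathcal D_T)}+\sup_{\rho(h,h')\le t}\big|(\mathbb E_T-\mathbb E_S)[(h-h')(1-2f_S)]\big|.$$
*The last term vanishes when the marginals agree. It is at most $2d_{\mathcal H\Delta\mathcal H}$ when $f_S\in\mathcal H$.*

**Remark 4.1.** In dimension $d$, Haussler's bound gives $\log N(x)\le Cd\log(e/x)$ [19], and $\mathfrak R_n\le C\sqrt{d/n}$. Let $t\to0$ in (1). Under the hypotheses of Theorem 3.1, the right side is then at most
$$C\min\Bigg\{B,\sqrt{\frac{d+\log(1/\delta)}m}\Bigg\}+C\sqrt{\frac{d+\log(1/\delta)}{\min\{n,k\}}}.$$
Our whole error is thus within the remainder of Theorem 3.1. This minimum is the known type of guarantee [3, 8]. The new gain comes from intermediate values of $t$.

We next show that (1) is essentially the best possible bound, class by class. In the rest of this section we consider classification, both domains have feature distribution $\mu$, and $\mathcal H$ contains the constants $0$ and $1$. For $0<\beta\le1$, set
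$$r_m=\sup_{0<t\le1}\ \min\Bigg\{t,\ \beta t^{1-1/p},\ \sqrt{\frac{t\log N(t)}m}\Bigg\}. \tag{2}$$

**Theorem 4.2** (Rates under $L_p$ shift). *Fix any $\mathcal H$, $\mu$, $p\in[1,\infty]$ and $\beta$. Consider all pairs of domains with $\|f_S-f_T\|_{L_p(\mu)}\le\beta$.*

1. *With $\delta=0.1$, the right side of (1) is at most $Cr_m\log(2m)+C\eta$.*
2. *For every learner, even an improper one that knows $\mu$ and $\mathcal D_S$, some pair makes its excess target error at least $r_m/33$ with probability at least $0.15$.*
3. *Suppose $\log N(t)\asymp t^{-\kappa}$ for $t\le1/4$, with $\kappa>1$. Then the logarithm in part 1 can be dropped, and*
$$r_m\asymp\min\Big\{\beta,\ \ \beta\,(m\beta^2)^{-\frac{1-1/p}{1+\kappa-2/p}},\ \ m^{-\frac1{1+\kappa}}\Big\}.$$
*The constants in this part may depend on those of the entropy assumption.*

Norm balls are only one way to describe a shift. It may instead be smooth, low-dimensional, or a recalibration of a source score. The following quantity handles all such assumptions. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu)$.

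**Definition 4.2.** A *shift set* is a nonempty, closed, convex, symmetric set $\mathcal B\subset L_2(\nu)$ of $[-1,1]$-valued functions. The *split complexity* of a class $\mathcal F$ is
$$\mathfrak S_m(\mathcal F,\mathcal B,\nu)=\inf_\psi\Big\{\sup_{f\in\mathcal F,\,u\in\mathcal B}|\langle f-\psi_f,u\rangle|+\mathfrak R_m(\{\psi_f\}_{f\in\mathcal F},\nu)\Big\}.$$
The infimum is over all maps $f\mapsto\psi_f\in L_2(\nu)$.

Suppose that $\mu$ is known and that $f_T-f_S\in\mathcal B$. Let $R^{\rm est}$ be the minimax value of $\mathbb E\sup_h|\widehat\varepsilon(h)-\varepsilon_T(h)|$ over all estimators. Let $R^{\rm learn}$ be the minimax expected excess target error of learners with output in $\mathcal H$.

**Theorem 4.3** (Rates under any shift set). *For every $\mathcal H$, $\mu$ and shift set $\mathcal B$, with $b=\sup_{u\in\mathcal B}\|u\|\le1$,*
$$\frac{c\,\mathfrak S_m(\mathcal H,\mathcal B,\mu)}{\log(2+mb^2)}\le R^{\rm learn}\le2R^{\rm est}\le12\,\mathfrak S_m(\mathcal H,\mathcal B,\mu)+8\,\mathfrak R_n(\mathcal H,\mu).$$
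*The lower bound also holds when $\mathcal D_S$ is known.*

The choice $\psi_h=0$ gives a source-only bound, and $\psi_h=h$ gives the target-only Rademacher bound. The choice $\psi_h=\lambda h$ corresponds to the weighted bounds of [2, 3]. Theorem 4.3 says that once $\psi$ is unrestricted and source data are plentiful, no other estimator gains more than a logarithm. Appendix A.4 extends it to regression and multi-class losses.

## 5. Splitting the Loss between Domains

Assign to each $h$ a function $\varphi_h(z,y)$. Estimate its mean on the target, and estimate the rest of the loss on the source:
$$\widehat\varepsilon_\varphi(h)=\widehat{\mathbb E}_{\tilde T}[\varphi_h]+\widehat{\mathbb E}_S[\ell_h-\varphi_h].$$
For any two domains, symmetrization gives
$$\mathbb E\sup_h|\widehat\varepsilon_\varphi(h)-\varepsilon_T(h)|\le\sup_h|(\mathbb E_T-\mathbb E_S)(\ell_h-\varphi_h)|+2\mathfrak R_m(\varphi,\mathcal D_T)+2\mathfrak R_n(\ell-\varphi,\mathcal D_S). \tag{3}$$
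Theorem 3.1 uses $\varphi_h=\frac m{n+m}\ell_h$. Our algorithm essentially takes $\varphi_h$ to be the loss of a coarse approximation to $h$.

### 5.1 Information Theoretic Interpretation

Let $D$ be a uniformly random domain index. The LIRR objective of [2] targets
$$I=I(D;Y,Z)=I(D;Z)+I(D;Y\mid Z).$$
The global shift $\bar\Delta$ can be of order $\sqrt I$. The local shift is smaller.

**Proposition 5.1.** *In classification and regression, $\omega(t)\le4\sqrt{tI}+4I$.*

Thus better invariance reduces $I$, more target labels reduce the usable scale $t$, and the leading term depends on their product.

### 5.2 Algorithm Design

Pool the $k+m$ target features, and let $\widehat\rho$ be the empirical version of $\rho$ on this pool.

**Nets.** For $j\ge0$, put $t_j=2^{-j}$. Let $\mathcal H_j\subset\mathcal H$ be a smallest $t_j$-net for $\widehat\rho$, and let $\pi_jh$ be a nearest point to $h$ in it. Ties are broken by a fixed enumeration. Set
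$$L_j=\log\frac{2^{j+3}|\mathcal H_j|}\delta,\qquad \tau_j=4\sum_{i=0}^j\sqrt{\frac{t_iL_i}m}.$$
Call level $j$ *admissible* if $L_j\le mt_j$. These levels form a finite initial segment.

**Candidates.** For admissible $j$, let
$$E_j(h)=\widehat\varepsilon_{\tilde T}(\pi_jh)+\operatorname{clip}_{[-t_j,t_j]}\big(\widehat\varepsilon_S(h)-\widehat\varepsilon_S(\pi_jh)\big).$$
Add an admissible level $-1$, with $E_{-1}=\widehat\varepsilon_S$ and $\tau_{-1}=0$.

**Selection.** For $\lambda\ge0$, let $j(\lambda)$ be the largest admissible level with $\tau_j\le\lambda$. Put
$$J_\lambda=[E_{j(\lambda)}(h)-2\lambda,\ E_{j(\lambda)}(h)+2\lambda].$$
Let $\widehat\lambda$ be the infimum of those $\lambda$ for which $\bigcap_{\lambda'\ge\lambda}J_{\lambda'}$ is nonempty. By compactness, $\bigcap_{\lambda'>\widehat\lambda}J_{\lambda'}$ is nonempty. Its midpoint, clipped to $[0,1]$, is $\widehat\varepsilon(h)$.

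## 6. Examples

**Monotone classifiers.** Let $\mu$ be uniform on $[0,1]^4$, and let $\mathcal H$ consist of the finite unions of rational upper orthants, together with the constants. Then $\log N(t)\asymp t^{-3}$ and $\mathfrak R_n\to0$ [15]. Take $\beta=m^{-1/4}$ and let $n,k$ be large. Theorem 4.2 gives the following minimax excess errors, up to constants.

| Labels used | $L_1$ shift | $L_2$ shift | $L_\infty$ shift |
|---|---|---|---|
| Source only | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ |
| Target only | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ |
| Both | $m^{-1/4}$ | $m^{-1/3}$ | $m^{-3/8}$ |

The first row follows from $f_S\equiv\frac12$ and $f_T\equiv\frac12\pm\beta/2$. The second is the case $\beta=1$, since without source labels $f_T$ is unrestricted. Replacing $\mathcal H$ by a sufficiently fine finite net gives the same table with finite VC dimension.

The strong modulus of [8], evaluated at the target-only rate $m^{-1/4}$, does not capture this gain. For $f_S\equiv\frac12-\frac\beta2$ and $f_T\equiv\frac12+\frac\beta2$, the source optimum has target excess error $\beta$. It survives pruning at that rate, so the modulus is at least $\beta$.

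**The $L_1$ shift.** For $p=1$, formula (2) is the minimum of $\beta$ and the target-only rate, for every class. So no bound that sees the conditional shift only through $\mathbb E|f_S-f_T|$, as Theorem 3.1 does, can beat that minimum. A finer description of the shift is necessary.

**Low-dimensional shifts.** Suppose $\mathcal B$ lies in a $q$-dimensional subspace, and let $\psi_h$ be the orthogonal projection of $h$ onto it. The first term of Definition 4.2 vanishes. Cauchy–Schwarz then gives $\mathfrak S_m\le\sqrt{q/m}$, whatever $\mathcal H$ is.

## 7. Conclusion

Splitting each loss function between the two domains gives Semi-DA bounds that can be polynomially better than choosing between the samples. Under conditional shift, the best split is minimax optimal up to one logarithm for every class and every shift set.

The logarithmic gap remains open in general. Our procedures are not claimed to be computationally efficient, and the upper bound in Theorem 4.3 assumes that $\mu$ and $\mathcal B$ are known. As in [2], the error bound depends on the unknown shift, although the estimator of Theorem 4.1 does not.

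## A. Proofs

### A.1 Proof of the generalization bound

Regard every pooled target point as having a label, hidden or not, and let $\bar\varepsilon(h)$ be the average loss over the pool.

**Lemma A.1.** *With probability at least $1-\delta/2$, every admissible $j\ge0$ and every $g\in\mathcal H_j$ satisfy $|\widehat\varepsilon_{\tilde T}(g)-\bar\varepsilon(g)|\le\tau_j$.*

*Proof.* Condition on the unordered labeled pool. This fixes the nets, and $\tilde T$ is a uniformly random $m$-subset of the pool.

To each $g\in\mathcal H_i$ attach the increment $\ell_g-\ell_{\pi_{i-1}g}$, or $\ell_g$ when $i=0$. It is bounded by $1$ in absolute value, and its mean square over the pool is at most $2t_i$. Bernstein's inequality holds for sampling without replacement [20]. So for admissible $i$, except with probability $2e^{-L_i}$, the sample mean of the increment differs from its pool mean by at most
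$$2\sqrt{t_iL_i/m}+\frac{4L_i}{3m}\le4\sqrt{t_iL_i/m}.$$
These failure probabilities sum to at most $\sum_i2|\mathcal H_i|e^{-L_i}=\delta/2$. Each $\ell_g$ with $g\in\mathcal H_j$ is a sum of one increment from each level $i\le j$. ∎

**Lemma A.2.** *Suppose $|E_j(h)-\theta|\le e_j+\tau_j$ for all admissible $j$, where $\theta\in[0,1]$ and $e_j\ge0$ is nonincreasing. Then $|\widehat\varepsilon(h)-\theta|\le4\min_j(e_j+\tau_j)$, with the minimum over admissible levels.*

*Proof.* Let $j^*$ attain the minimum, and call its value $\lambda^*$. For $\lambda\ge\lambda^*$ we have $j(\lambda)\ge j^*$, so
$$|E_{j(\lambda)}(h)-\theta|\le e_{j^*}+\lambda\le2\lambda.$$
Thus $\theta\in J_\lambda$ for all such $\lambda$, and $\widehat\lambda\le\lambda^*$. For every $\lambda>\lambda^*$, both $\theta$ and the chosen midpoint lie in $J_\lambda$, which has length $4\lambda$. Clipping does not increase the error. ∎

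*Proof of Theorem 4.1.* By symmetrization, contraction and McDiarmid's inequality, there is a constant $C$ such that, with $\gamma=C\eta$ and probability at least $1-\delta/2$,
$$|\widehat\varepsilon_S-\varepsilon_S|\le\gamma,\qquad|\bar\varepsilon-\varepsilon_T|\le\gamma,\qquad|\widehat\rho-\rho|\le\gamma$$
hold uniformly. We work on this event and that of Lemma A.1.

Let $j\ge0$ be admissible and put $g=\pi_jh$. The difference $\bar\varepsilon(h)-\bar\varepsilon(g)$ lies in $[-t_j,t_j]$. Hence the clipped source difference is within $2t_j$ of it. Clipping can only move the source difference closer to it, so the two are also within
$$|\Delta(h)-\Delta(g)|+4\gamma\le\omega(t_j+\gamma)+4\gamma.$$
Therefore $|E_j(h)-\bar\varepsilon(h)|\le e_j+\tau_j$, where
$$e_j=\min\{2t_j,\ \omega(t_j+\gamma)+4\gamma\}\quad(j\ge0),\qquad e_{-1}=2\bar\Delta+4\gamma.$$
The sequence $e_j$ is nonincreasing because $\omega\le2\bar\Delta$. Lemma A.2 gives
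$$|\widehat\varepsilon(h)-\varepsilon_T(h)|\le4(e_j+\tau_j)+\gamma \tag{4}$$
for every admissible $j$. Taking $j=-1$ gives the term $\bar\Delta$ in (1).

Inequality (4) also holds for inadmissible $j$. If level $0$ is inadmissible, then $\tau_j\ge4$ and there is nothing to prove. Otherwise let $i<j$ be the last admissible level. Since $L_{i+1}>mt_{i+1}$,
$$e_i\le4t_{i+1}\le4\sqrt{t_{i+1}L_{i+1}/m}.$$
Thus $e_i+\tau_i\le\tau_{i+1}\le\tau_j$, and (4) at level $i$ implies (4) at level $j$.

We may assume $8\gamma\le1$. For $t\in[8\gamma,1]$, choose $j$ with $t/4<t_j\le t/2$. Then $e_j\le\min\{\omega(t),t\}+4\gamma$. For $i\le j$ we have $t_i\ge2\gamma$, so
$$|\mathcal H_i|\le N(t_i-\gamma)\le N(t_i/2).$$
It follows that
$$\sqrt{t_i\log|\mathcal H_i|}\le C\int_{t_i/4}^{t_i/2}\sqrt{\frac{\log N(x)}x}\,dx.$$
Also $\sum_i\sqrt{t_i\log(2^{i+3}/\delta)}\le C\sqrt{\log(1/\delta)}$. Hence $\tau_j\le C\,\mathcal C_m(t)$.

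For $t<8\gamma$, use the result at $8\gamma$. This adds $O(\gamma)$ and does not increase $\mathcal C_m$. ∎

*Proof of Proposition 4.1.* For binary hypotheses,
$$\Delta(h)-\Delta(h')=2\mathbb E_T[(h-h')(f_S-f_T)]+(\mathbb E_T-\mathbb E_S)[(h-h')(1-2f_S)].$$
Apply Hölder's inequality to the first term. If $f_S\in\mathcal H$, then $(h-h')(1-2f_S)=|h-f_S|-|h'-f_S|$, which bounds the second. ∎

*Proof of Proposition 5.1.* Let $p_S,p_T$ be densities of the domains, and put $A=\|\sqrt{p_S}-\sqrt{p_T}\|_2$. Pinsker's inequality, applied to $D$ given $(Y,Z)$, yields
$$4I\ge\int\frac{(p_S-p_T)^2}{p_S+p_T}\ge A^2.$$
If $\rho(h,h')\le t$, then $g=\ell_h-\ell_{h'}$ satisfies $|g|\le1$ and $\mathbb E_Tg^2\le t$. By Cauchy–Schwarz,
$$|(\mathbb E_T-\mathbb E_S)g|\le A\,\|g(\sqrt{p_S}+\sqrt{p_T})\|_2\le A(2\sqrt t+A).\qquad∎$$

### A.2 Proof of the rates under $L_p$ shift

We use Birgé's lemma [21, Corollary 2.18]. Let $P_1,\dots,P_M$, with $M\ge2$, have pairwise KL divergences at most $K$, and let $A_1,\dots,A_M$ be disjoint events. Then
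$$\min_iP_i(A_i)\le\max\Big\{\frac{2e}{2e+1},\frac K{\log M}\Big\}.$$

**Lemma A.3.** *If $N(t)\ge2$, there are $x\ge t$, $h_0\in\mathcal H$ and a finite set $V\subset\mathcal H$ within distance $x$ of $h_0$, with pairwise distances greater than $x/4$, such that $x\log|V|\ge t\log N(t)$.*

*Proof.* Let $M(x)$ be the largest size of such a separated set, over all centers. A maximal separated subset of a ball covers it, so $N(x/4)\le N(x)M(x)$. Since $N(x)=1$ for $x\ge1$, iteration gives
$$\log N(t)\le\sum_{i\ge1}\log M(4^it).$$
Some $i\ge1$ therefore satisfies $\log M(4^it)\ge2^{-i}\log N(t)$. Take $x=4^it$. ∎

*Proof of Theorem 4.2.* Write $\phi(t)=\min\{t,\beta t^{1-1/p}\}$, which is concave and nondecreasing.

*Part 1.* We have $\bar\Delta\le\beta$, and $\min\{\omega(t),t\}\le2\phi(t)$ by Proposition 4.1. Since $0,1\in\mathcal H$, we have $N(1/4)\ge2$, and so $r_m\ge c\min\{\beta,m^{-1/2}\}$. If $\beta\le\max\{32r_m,m^{-1/2}\}$, the term $\bar\Delta$ suffices.

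Otherwise $m^{-1/2}\le Cr_m$. Choose $t^*$ with $\phi(t^*)=2r_m$. Concavity gives $2r_m\le t^*<1/16$ and $\phi(16t^*)\le32r_m$. For $x\ge t^*$ we have $\phi(x)>r_m$, so (2) forces $\sqrt{x\log N(x)/m}\le r_m$. Hence
$$\mathcal C_m(16t^*)\le r_m\log(1/t^*)+Cm^{-1/2}\le Cr_m\log(2m).$$

*Part 2.* Fix $t$ with $N(t)\ge2$, and take $x,h_0,V$ from Lemma A.3. Set
$$a=\min\Bigg\{\frac12,\ \beta x^{-1/p},\ \frac14\sqrt{\frac{\log|V|}{mx}}\Bigg\}.$$
Let $f_S=\frac12+a(h_0-\frac12)$. For $h\in V$, let $f_T=\frac12+a(h-\frac12)$. Each pair satisfies $\|f_S-f_T\|_p\le ax^{1/p}\le\beta$.

Only the target labels depend on $h$. Their conditional means lie in $[1/4,3/4]$, and two members of $V$ are within distance $2x$. Bounding KL by $\chi^2$, the pairwise divergences are at most
$$\tfrac{16}3ma^2\cdot2x\le0.7\log|V|.$$

Under the target indexed by $h$, the Bayes classifier is $h\in\mathcal H$, and any classifier $g$ has excess error $a\rho(g,h)$. The events $\{\rho(g,h)\le x/8\}$ are disjoint. By Birgé's lemma, for some $h$ the excess error exceeds $ax/8$ with probability at least $1/(2e+1)>0.15$. Finally,
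$$ax\ge\tfrac14\min\big\{\phi(t),\sqrt{t\log N(t)/m}\big\}.$$
Choose $t$ nearly attaining the supremum in (2).

*Part 3.* The integral in $\mathcal C_m(16t^*)$ now contributes a constant multiple of $(t^*)^{(1-\kappa)/2}m^{-1/2}$ at most. This is of order $\sqrt{t^*\log N(t^*)/m}\le r_m$. The formula for $r_m$ follows by intersecting the decreasing function $t^{(1-\kappa)/2}m^{-1/2}$ with $t$ and with $\beta t^{1-1/p}$, subject to $t\le1$. ∎

### A.3 Proof of the rates under any shift set

The lower bound has two steps. Duality turns the split complexity into a random shift. We then repeatedly replace that shift by its posterior mean given fresh data. Each replacement divides its mean square by four and costs only a constant multiple of the minimax regret.

Let $\mathcal F\ni0$ be a class that is totally bounded in $L_1(\nu)$ and consists of bounded functions. Let $\mathcal B$ be a shift set, and define
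$$V(u)=\sup_{f\in\mathcal F}\langle f,u\rangle\ge0.$$
Let $\Xi=(w_i,\sigma_i)_{i\le m}$ consist of independent points from $\nu$ and fair signs. Put $\xi(g)=\frac1m\sum_i\sigma_ig(w_i)$.

**Lemma A.4.** *For every $t>0$, there are a finite-valued random variable $W$, jointly distributed with $\Xi$, and a function $u_0\in\mathcal B$ determined by $W$, such that*
$$\mathbb E[\xi(g)\mid W]=\langle g,u_0\rangle\quad\text{for all }g\in L_2(\nu), \tag{5}$$
*and $\mathfrak S_m(\mathcal F,\mathcal B,\nu)\le4\,\mathbb EV(u_0)+t$.*

*Proof.* Take a finite $t$-net $F\subset\mathcal F$ in $L_1(\nu)$ with $0\in F$. Since $|u|\le1$ on $\mathcal B$, giving each function the split of its nearest net point shows that $\mathfrak S_m(\mathcal F)\le\mathfrak S_m(F)+t$.

Write $|g|_*=\sup_{u\in\mathcal B}\langle g,u\rangle$, which is a seminorm. Define
$$J(\psi)=\mathbb E\max_{f\in F}\big[\xi(\psi_f)+|f-\psi_f|_*\big].$$
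Then $J(\psi)\ge\mathbb E\max_f\xi(\psi_f)$. By Jensen's inequality, also $J(\psi)\ge\max_f|f-\psi_f|_*$.

Consider the recentered map $\psi'_f=\psi_f-\psi_0$. It satisfies $|f-\psi'_f|_*\le2J(\psi)$. Since $\psi'_0=0$ and $\xi$ is symmetric,
$$\mathbb E\max_f|\xi(\psi'_f)|\le2\,\mathbb E\max_f\xi(\psi'_f)\le2J(\psi).$$
Thus $\mathfrak S_m(F)\le4\inf_\psi J(\psi)$.

Let $\mathcal K$ be the set of families $(\kappa_f,v_f)_{f\in F}$ such that
$$\kappa_f(\Xi)\ge0,\qquad\sum_f\kappa_f=1,\qquad v_f\in(\mathbb E\kappa_f)\,\mathcal B.$$
This set is convex, closed and bounded in a product of $L_2$ spaces, so it is weakly compact. Moreover,
$$J(\psi)=\max_{\mathcal K}\sum_f\big(\mathbb E[\kappa_f\xi(\psi_f)]+\langle f-\psi_f,v_f\rangle\big).$$
The sum is affine in $\psi$, and it is linear and weakly continuous in $(\kappa,v)$. By Fan's minimax theorem [22], we may exchange $\inf_\psi$ and $\max_{\mathcal K}$.

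The inner infimum is $-\infty$ unless $\mathbb E[\kappa_f\xi(g)]=\langle g,v_f\rangle$ for all $f$ and $g$. Since $J\ge0$, a maximizer satisfies these identities, and $\inf J=\sum_f\langle f,v_f\rangle$.

Draw $W=f$ with conditional probability $\kappa_f(\Xi)$, and on that event put $u_0=v_f/\mathbb E\kappa_f$. Then (5) holds, and $\inf J=\mathbb E\langle W,u_0\rangle\le\mathbb EV(u_0)$. ∎

**Lemma A.5.** *Let $(P_u)_{u\in\mathcal B}$ be a measurable family of laws with $\mathrm{KL}(P_u\|P_0)\le m\|u\|^2$. Suppose that a rule $\widehat f$ with values in $\mathcal F$ satisfies*
$$\mathbb E_{P_u}[V(u)-\langle\widehat f,u\rangle]\le R\quad\text{for all }u\in\mathcal B.$$
*Then $\mathfrak S_m(\mathcal F,\mathcal B,\nu)\le CR\log(2+mb^2)$, where $b=\sup_{\mathcal B}\|u\|$.*

*Proof.* Take $W,u_0$ from Lemma A.4 and set $O_0=W$. Recursively draw $O_{j+1}\sim P_{u_j/4}$ with fresh randomness, and put
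$$u_{j+1}=\mathbb E[u_j\mid O_{j+1}].$$
Each $u_j$ lies in the convex hull of the finitely many values of $u_0$, and hence in $\mathcal B$. The sequence $\Xi,O_0,O_1,\dots$ is a Markov chain. So (5) gives $\mathbb E[\xi(g)\mid O_j]=\langle g,u_j\rangle$, and in particular $\mathbb E\xi(u_j)=\mathbb E\|u_j\|^2$.

*Each step loses at most $4R$.* Apply the rule to $O_{j+1}$. Then
$$\mathbb E\langle\widehat f,u_j\rangle=\mathbb E\langle\widehat f,u_{j+1}\rangle\le\mathbb EV(u_{j+1}).$$
The assumption on the rule, applied at $u_j/4$, gives
$$\mathbb EV(u_j)-\mathbb EV(u_{j+1})\le4R. \tag{6}$$

*Each step contracts the mean square.* By data processing,
$$I(\Xi;O_{j+1})\le\mathbb E\,\mathrm{KL}(P_{u_j/4}\|P_0)\le\tfrac m{16}\mathbb E\|u_j\|^2.$$
For a fixed $g$ with $|g|\le1$,
$$\log\mathbb Ee^{m\xi(g)/2}=m\log\mathbb E_\nu\cosh(g/2)\le\tfrac m4\|g\|^2.$$
Apply the Donsker–Varadhan inequality conditionally on $O_{j+1}$, with $g=u_{j+1}$, and average:
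$$\tfrac m2\mathbb E\|u_{j+1}\|^2\le I(\Xi;O_{j+1})+\tfrac m4\mathbb E\|u_{j+1}\|^2.$$
Therefore
$$\mathbb E\|u_{j+1}\|^2\le\tfrac14\mathbb E\|u_j\|^2. \tag{7}$$

*Small shifts have small value.* Fix a nonzero $u\in\mathcal B$ and put $\lambda=\min\{1,1/(2\sqrt m\|u\|)\}$. By Pinsker's inequality and the triangle inequality through $P_0$, the laws $P_{\lambda u}$ and $P_{-\lambda u}$ are within total variation $1/\sqrt2$.

For any output of the rule, its regrets at $\lambda u$ and $-\lambda u$ are nonnegative. Their sum is $\lambda(V(u)+V(-u))\ge\lambda V(u)$. Integrating against the minimum of the two laws gives $2R\ge(1-1/\sqrt2)\lambda V(u)$. Hence
$$V(u)\le7R(1+2\sqrt m\|u\|). \tag{8}$$

Let $s=\lceil\log_4(1+mb^2)\rceil$. By (7), $m\,\mathbb E\|u_s\|^2\le1$, so (8) gives $\mathbb EV(u_s)\le21R$. Summing (6) yields $\mathbb EV(u_0)\le(4s+21)R$. Apply Lemma A.4 and let $t\to0$. ∎

*Proof of Theorem 4.3.* For the lower bound, take $f_S\equiv\frac12$ and $f_T=(1+u)/2$ with $u\in\mathcal B$. Then $f_T-f_S\in\mathcal B$, and
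$$\varepsilon_T(h)=\mathbb E_TY-\langle h,u\rangle.$$
The excess error of a learner is therefore its regret in Lemma A.5, with $\mathcal F=\mathcal H$ and $\nu=\mu$. Only the $m$ target labels depend on $u$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(P_u\|P_0)\le m\|u\|^2$, so the lemma applies.

The middle inequality follows by minimizing the estimated error.

For the upper bound, given $\psi$, use (3) with
$$\varphi_h(z,y)=(\psi_1(z)-2\psi_h(z))(y-\tfrac12),$$
where $\psi_1$ is the function assigned to the constant hypothesis $1$. With $u=f_T-f_S$,
$$(\mathbb E_T-\mathbb E_S)(\ell_h-\varphi_h)=\langle1-\psi_1,u\rangle-2\langle h-\psi_h,u\rangle.$$
This is at most $3\sup_h|h-\psi_h|_*$ in absolute value.

Under either domain and at any sample size, the Rademacher complexity of $\varphi$ is at most $\frac32$ times that of $\psi$ under $\mu$. Since $\ell_h=y+h(1-2y)$ and $1\in\mathcal H$, we also have $\mathfrak R_n(\ell,\mathcal D_S)\le2\mathfrak R_n(\mathcal H,\mu)$. As $n\ge m$, the right side of (3) is at most
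$$3\sup_h|h-\psi_h|_*+6\mathfrak R_m(\psi,\mu)+4\mathfrak R_n(\mathcal H,\mu).$$
Taking the infimum over $\psi$ completes the proof. ∎

### A.4 Discussions

**Regression and multi-class losses.** Lemmas A.4 and A.5 do not depend on the form of the loss. Let $\nu=\mathcal D_S$ be known, and let $\mathcal L$ be any countable class of $[0,1]$-valued losses that is totally bounded in $L_1(\nu)$. Let the target be $(1+u)\nu$, where $u$ ranges over a shift set on $\mathcal Z\times\mathcal Y$ with $\mathbb E_\nu[u\mid Z]=0$. Then
$$\frac{c\,\mathfrak S_m(\mathcal L,\mathcal B,\nu)}{\log(2+mb^2)}\le R^{\rm est}\le8\,\mathfrak S_m(\mathcal L,\mathcal B,\nu).$$

For the lower bound, an estimator of all target errors also estimates every $\langle\ell,u\rangle$. Maximizing these estimates over $\mathcal L\cup\{0\}$ gives a rule whose regret is at most twice the estimation error. The unlabeled sample does not depend on $u$, and the labeled sample has KL divergence at most $m\|u\|^2$. So Lemma A.5 applies.

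For the upper bound, use (3) with exact source means. It remains to check that $\mathfrak R_m(\varphi,\mathcal D_T)\le4\mathfrak R_m(\varphi,\nu)$. Write $\nu=\frac12\mathcal D_T+\frac12(1-u)\nu$. Among $2m$ draws from $\nu$, at least $m$ come from $\mathcal D_T$ with probability at least $1/2$. Deleting terms does not increase the expected supremum of a Rademacher sum. Hence
$$2m\,\mathfrak R_m(\varphi,\nu)\ge2m\,\mathfrak R_{2m}(\varphi,\nu)\ge\tfrac m2\,\mathfrak R_m(\varphi,\mathcal D_T).$$
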